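\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\title{Nested Regularization Paths for\\ Non-monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\max\{g(A)-\lambda\ell(A):A\in\Fcal\}$ when the weight $\lambda$ is not known in advance. Here $g$ is a non-negative submodular function that need not be monotone, and $\ell$ is a non-negative modular regularizer. We ask for solutions $S_\lambda$ that only grow as $\lambda$ decreases and satisfy $\Ebb[g(S_\lambda)-\lambda\ell(S_\lambda)]\ge\alpha g(O)-\beta\lambda\ell(O)$ for all $\lambda\ge0$ and $O\in\Fcal$. For the unconstrained problem, we determine the best $\alpha$ attainable with polynomially many value oracle queries for every $\beta\ge1/3$. It is $e^{-\beta}(1-e^{-\beta})$ when $\beta\le\ln2$, and $1/4$ when $\beta\ge\ln2$. Nestedness, which is free for monotone functions, therefore has a price for non-monotone ones. Under a matroid constraint with $\beta=1$, the best $\alpha$ is $1/4$ for equal costs, and $(1+o(1))\ln\ln\rho/\ln\rho$ for costs that differ by a factor of at most $\rho$. Finally, if each element may enter the solution $O(\frac1\epsilon\ln\frac1\epsilon)$ times, then any guarantee for one weight extends to any finite set of weights with a loss of $O(\epsilon)$.
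\end{abstract}

\section{Introduction}
Many selection tasks trade the quality of a set against its size or its price. Quality is often submodular, and it fails to be monotone when it rewards diversity or measures a cut. \citet{lu2021} studied the resulting problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\max\quad & g(A)-\lambda\ell(A)\\
\mathrm{s.t.}\quad & A\in\Fcal\subseteq2^\Omega,
\end{aligned}
\end{equation}
where $g\colon2^\Omega\to\Rbb_+$ is submodular and $\ell(A)=\sum_{u\in A}\ell_u$ with $\ell_u\ge0$. In their work the weight $\lambda$ is fixed and absorbed into $\ell$. Their algorithms reach the expected value $e^{-1}g(OPT)-\lambda\ell(OPT)$ with no constraint, under a cardinality constraint and, up to a small error, under a matroid constraint.

The weight of a regularizer is usually tuned afterwards, so one wants the whole \emph{regularization path} $\lambda\mapsto S_\lambda$. Independent runs for different weights may return unrelated sets. A \emph{nested} path, in which lowering the weight never removes an element, is more useful. It can be stored as one ranked list, and nothing that was bought at a high price has to be discarded when the price falls. We ask how much of the guarantee for problem~\eqref{eq:problem} a nested path can keep.

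Formally, a \emph{ranking} is a sequence $\pi$ of distinct elements whose prefixes all belong to $\Fcal$. Its value at weight $\lambda$ is
\[
\val_\lambda(\pi):=\max\{g(P)-\lambda\ell(P):P\text{ is a possibly empty prefix of }\pi\}\ge0.
\]
We call a random ranking an \emph{$(\alpha,\beta)$-ranking} if
\begin{equation}\label{eq:def}
\Ebb[\val_\lambda(\pi)]\ge\alpha g(O)-\beta\lambda\ell(O)\qquad\text{for all }\lambda\ge0\text{ and all }O\in\Fcal.
\end{equation}
Rankings and nested paths are equivalent (Lemma~\ref{lem:nested}). In particular, we want to know whether $(e^{-1},1)$-rankings exist and, if not, which coefficient replaces $e^{-1}$.

\subsection{Related works}
For a single weight, guarantees with separate coefficients for $g$ and $\ell$ go back to \citet{sviridenko2017}. \citet{feldman2021} and \citet{harshaw2019} obtained them for monotone $g$ by distorting the objective, and \citet{lu2021} extended this method to non-monotone $g$. \citet{bodek2022} began the study of the trade-off between $\alpha$ and $\beta$ for non-monotone $g$, and noted that the method gives $(\beta e^{-\beta},\beta)$ for $\beta\le1$. Later, \citet{qi2022} obtained $(0.385,1)$ and ruled out $(0.478,1)$. Without a regularizer, \citet{aggarwaldu2026} recently reached the ratio $2\sqrt3-3-\epsilon$ for a matroid, and \citet{chen2026} characterized the optimal ratio. None of these results produces nested solutions.

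Nestedness is automatic in submodular minimization, where the minimal minimizers form a chain \citep{topkis1978}. It is also free in unconstrained maximization with monotone $g$. Indeed, the order chosen by the density greedy algorithm does not depend on $\lambda$, and the analysis of \citet{jin2021} shows that it is a $(1-e^{-\beta},\beta)$-ranking for every $\beta$. This is optimal in polynomial time even for one weight \citep{bodek2022}. For monotone functions without a regularizer, orderings that are good for all cardinalities are studied by \citet{bienkowski2026}.

Our algorithms adapt known greedy procedures. Running greedy on a random sample is due to \citet{fhk2017}. \citet{amanatidis2020} combined it with the density rule and lazy evaluations for a knapsack constraint, and Algorithm~\ref{alg:sample} is essentially their procedure without a budget. Growing two disjoint solutions is due to \citet{han2020}, and \citet{fhk2023} use more than two. For a matroid and $\ell=0$, both sampling and twin solutions give the ratio $1/4$. What is new on the algorithmic side is the analysis of the cost at all weights at once, and the treatment of unequal costs under a matroid.

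The closest hardness result is that of \citet{aggarwal2026}. Using a directed cut function, he shows that when elements arrive over time under a cardinality constraint, constant recourse limits the ratio to $1/4$, even if the future is known. That model has no regularizer. Our own bound of $1/4$ also uses a directed cut function, and reflects the existence of acyclic digraphs whose cuts contain at most about a quarter of the arcs \citep{alon2007}. To obtain the curve below $1/4$, we combine this obstruction with hidden sets in the style of \citet{nemhauser1978}, through an averaging argument from selective prediction \citep{drucker2013,qiao2019}.

\subsection{Our contributions}
Let $n=|\Omega|$, and define
\[
\alpha^*(\beta):=\begin{cases}e^{-\beta}(1-e^{-\beta}),&0<\beta\le\ln2,\\ 1/4,&\beta\ge\ln2.\end{cases}
\]
\begin{itemize}
\item For the unconstrained problem, one greedy run attains $\alpha^*(\beta)$ at all weights.

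\begin{theorem}\label{thm:alg}
Let $\Fcal=2^\Omega$ and $\beta>0$. An $(\alpha^*(\beta),\beta)$-ranking can be computed with $O(n^2)$ value oracle queries. For $\epsilon\in(0,1/2)$, an $(\alpha^*(\beta)-\epsilon,\beta)$-ranking can be computed with $O(\frac n\epsilon\ln\frac n\epsilon)$ queries. A $(1/4,\ln2)$-ranking can be computed with $O(n^2)$ queries and one random bit.
\end{theorem}

This trade-off is optimal for every $\beta\ge1/3$, even if the regularizer is the cardinality.

\begin{theorem}\label{thm:hard}
Let $\Fcal=2^\Omega$ and $\ell(A)=|A|$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every $\beta>0$, some instance has no $(1/4+\epsilon,\beta)$-ranking.
\item[(ii)] For every $\beta\in[1/3,\ln2)$, an algorithm that returns an $(\alpha^*(\beta)+\epsilon,\beta)$-ranking on every instance makes $e^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.
\end{enumerate}
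\end{theorem}

Hence nestedness lowers the coefficient $e^{-1}$ to exactly $1/4$, and $\ln2$ is the least cost coefficient at which $1/4$ can be reached efficiently. We do not determine the optimum for $\beta<1/3$.

\item Under a matroid constraint, the answer depends on how much the costs differ.

\begin{theorem}\label{thm:matroid}
For $\rho\ge1$, let $\alpha_\rho$ be the supremum of all $\alpha$ such that every instance with a matroid constraint and costs in $[1,\rho]$ has an $(\alpha,1)$-ranking. Then
\[
\alpha_1=\frac14,\qquad\text{and}\qquad\alpha_\rho=(1+o(1))\frac{\ln\ln\rho}{\ln\rho}\quad\text{as }\rho\to\infty.
\]
Both lower bounds are attained in polynomial time with $O(n^2)$ value oracle queries. Both upper bounds hold for a cardinality constraint.
\end{theorem}

\item These losses almost disappear if each element may come back a bounded number of times.

\begin{theorem}\label{thm:reentry}
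Let $\Fcal$ be closed under taking subsets. Suppose that an algorithm, given any $\lambda\ge0$, returns $S\in\Fcal$ with $\Ebb[g(S)-\lambda\ell(S)]\ge\alpha g(O)-\lambda\ell(O)$ for all $O\in\Fcal$. Let $\Lambda\subset\Rbb_+$ be finite and $\epsilon\in(0,1/2)$. With $|\Lambda|$ calls to the algorithm and $O(|\Lambda|n^2)$ further queries, one can compute feasible sets $S_\lambda$ with
\[
\Ebb[g(S_\lambda)-\lambda\ell(S_\lambda)]\ge(1-\epsilon)^2\alpha g(O)-\lambda\ell(O)\qquad\text{for all }\lambda\in\Lambda,\ O\in\Fcal,
\]
such that each element enters the solution $O(\frac1\epsilon\ln\frac1\epsilon)$ times as $\lambda$ decreases through $\Lambda$.
\end{theorem}

The number of entries does not depend on $n$, $\Lambda$ or the costs. One may take $\alpha=0.385$ for a matroid \citep{qi2022}.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and basic facts. Sections~\ref{sec:unconstrained} and~\ref{sec:hard} contain the algorithms and the matching hardness for the unconstrained problem. Section~\ref{sec:matroid} treats matroid and cardinality constraints, and Section~\ref{sec:reentry} treats paths with re-entries. Section~\ref{sec:conclusion} lists what remains open.

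\section{Preliminaries}\label{sec:prelim}

\subsection{Set Functions}
We write $A+u$ for $A\cup\{u\}$, $A-u$ for $A\setminus\{u\}$, and $g(u|A)$ for $g(A+u)-g(A)$. Also, $x_+:=\max\{x,0\}$, and $\ind[\cdot]$ is the indicator of an event. The function $g$ is submodular if $g(u|A)\ge g(u|B)$ whenever $A\subseteq B$ and $u\notin B$. It is given by a value oracle, and we allow it to be monotone. Submodularity and non-negativity imply
\[
g(O\cup A)\le g(A)+\sum_{u\in O\setminus A}g(u|A)\qquad\text{and}\qquad g(A\cup B)\le g(A)+g(B).
\]

\begin{lemma}[Lemma 2.2 in \citealp{buchbinder2014}, applied to $g(O\cup\cdot)$]\label{lem:random}
If a random set $A$ contains each element with probability at most $p$, not necessarily independently, then $\Ebb[g(O\cup A)]\ge(1-p)g(O)$ for every fixed set $O$.
\end{lemma}

We call a set $O$ \emph{pruned} if $g(A)\le g(O)$ for all $A\subseteq O$. Any set can be pruned with $O(n^2)$ queries, without lowering $g$ or raising $\ell$, by deleting elements with $g(u|O-u)<0$ one at a time. When no such element is left, all marginal gains inside $O$ are non-negative by submodularity. Hence it is enough to prove~\eqref{eq:def} for pruned sets $O$.

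\subsection{Rankings}
\begin{lemma}\label{lem:nested}
Let $P_\lambda$ be the shortest prefix of $\pi$ that attains $\val_\lambda(\pi)$. If $\lambda>\mu$, then $P_\lambda\subseteq P_\mu$.
\end{lemma}
\begin{proof}
Otherwise $P_\mu$ is shorter than $P_\lambda$. Then $g(P_\lambda)-g(P_\mu)>\lambda\ell(P_\lambda\setminus P_\mu)\ge\mu\ell(P_\lambda\setminus P_\mu)$, which contradicts the optimality of $P_\mu$.
\end{proof}
Conversely, all our families $\Fcal$ are closed under taking subsets, so the sets of a nested path are prefixes of one ranking.

\subsection{Multilinear Extension and Rounding}
For $x\in[0,1]^\Omega$, let $F(x)$ be the expected value of a set function $f$ on a set that contains each $u$ independently with probability $x_u$. If $f$ is submodular, then $F$ is concave along non-negative directions \citep{calinescu2011}. We write $G$ for this extension of $g$, and $\ind_A$ for the characteristic vector of $A$.

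\begin{lemma}[Randomized pipage or swap rounding; \citealp{chekuri2010,vondrak2013}]\label{lem:round}
Let $x$ be a convex combination of characteristic vectors of independent sets of a matroid. In polynomial time, and without access to any objective, one can sample an independent set $Z$ such that $\Pr[u\in Z]=x_u$ for all $u$, and $\Ebb[f(Z)]\ge F(x)$ for every non-negative submodular $f$.
\end{lemma}

\section{Unconstrained Problem}\label{sec:unconstrained}
This section proves Theorem~\ref{thm:alg}. Throughout, $\Fcal=2^\Omega$.

\subsection{Sampled Density Ranking}
Algorithm~\ref{alg:sample} examines elements in order of cost per unit of gain, and keeps each of them with probability $p$. The number $b_u$ is an upper bound on the current gain of $u$. We identify a sequence with the set of its elements.

\begin{algorithm}[htbp]
\caption{\textsc{Sampled Density Ranking}}\label{alg:sample}
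\KwIn{functions $g$ and $\ell$, probability $p\in(0,1/2]$, error $\epsilon\in[0,1/2)$}
\KwOut{ranking $\pi$}
Set $b_u\leftarrow g(u|\varnothing)$, $r_u\leftarrow\infty$ and $w_u\leftarrow0$ for all $u\in\Omega$\;
$\pi\leftarrow$ the empty sequence, $W\leftarrow\{u:b_u>0\}$\;
\While{$W\neq\varnothing$}{
Choose $u\in W$ minimizing $\ell_u/b_u$\;
\uIf{$(1+\epsilon)g(u|\pi)\ge b_u$}{
$r_u\leftarrow\ell_u/b_u$, $w_u\leftarrow g(u|\pi)$, $W\leftarrow W-u$\;
With probability $p$, append $u$ to $\pi$\;}
\uElseIf{$g(u|\pi)\le\frac\epsilon ng(u|\varnothing)$}{$W\leftarrow W-u$\;}
\Else{$b_u\leftarrow g(u|\pi)$\;}
}
\Return $\pi$\;
\end{algorithm}

For $0<t<\infty$, let $S(t):=\{u\in\pi:r_u<t\}$. The analysis uses only the following properties of the labels $r_u$ and $w_u$.

\begin{lemma}\label{lem:labels}
The output of Algorithm~\ref{alg:sample} satisfies the following.
\begin{enumerate}
\item[(a)] $S(t)$ is a prefix of $\pi$, and $g(S(t))=g(\varnothing)+\sum_{u\in S(t)}w_u$.
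\item[(b)] If $r_u<\infty$, then $w_u>0$ and $r_uw_u\le\ell_u\le(1+\epsilon)r_uw_u$.
\item[(c)] Let $u\notin S(t)$. If $r_u<t$, then $g(u|S(t))\le w_u$. Otherwise, $g(u|S(t))\le\ell_u/t+\frac\epsilon ng(\{u\})$.
\item[(d)] Conditioned on $(r_u,w_u)$, the probability that $u\in\pi$ is $p$ if $r_u<\infty$, and $0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $b_u$ only decrease and $W$ only shrinks, so $\min_{u\in W}\ell_u/b_u$ never decreases. The finite labels $r_u$ are therefore assigned in non-decreasing order, which gives (a). By submodularity, $g(u|\pi)\le b_u$ holds while $u\in W$. Thus $w_u\le b_u\le(1+\epsilon)w_u$ when $u$ is labeled, which gives (b).

For (c), consider the first moment at which no element of $W$ has $\ell_u/b_u<t$. The current sequence is then $S(t)$. An element with $r_u<t$ was labeled earlier, so its gain is now at most $w_u$. Any other element is either still in $W$, with gain at most $b_u\le\ell_u/t$, or it was discarded or never in $W$, with gain at most $\frac\epsilon ng(\{u\})$.

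Finally, (d) holds because the labels of $u$ are fixed before its coin is tossed.
\end{proof}

\subsection{Performance Guarantee}
Fix a weight $\lambda>0$ and a pruned set $O$. Put
\[
y:=1-p,\qquad\mu:=(1+\epsilon)\lambda,\qquad z_u:=\mu r_u,\qquad T(z):=S(z/\mu).
\]
First, we bound the regularized value of one prefix by an average of the plain values of shorter prefixes.

\begin{lemma}\label{lem:average}
$\val_\lambda(\pi)\ge\int_0^1g(T(z))\,dz$.
\end{lemma}
\begin{proof}
By (b), each $u\in T(1)$ satisfies
\[
w_u-\lambda\ell_u\ge w_u(1-z_u)=\int_0^1w_u\ind[z_u<z]\,dz.
\]
We sum over $u\in T(1)$, add $g(\varnothing)$ and apply (a).
\end{proof}

Next, we bound the integrand in two ways.

\begin{lemma}\label{lem:two}
For every $z\in(0,1]$,
\begin{align}
\Ebb[g(T(z))]&\ge\sum_{u\in O}\Ebb\big[pw_u\ind[z_u<z]\big],\label{eq:short}\\
\Ebb[g(T(z))]&\ge(y-\epsilon)g(O)-\sum_{u\in O}\Ebb\Big[yw_u\ind[z_u<z]+\frac{\mu\ell_u}z\ind[z_u\ge z]\Big].\label{eq:long}
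\end{align}
\end{lemma}
\begin{proof}
By (a), $g(T(z))\ge\sum_{u\in O\cap T(z)}w_u$. Together with (d), this gives~\eqref{eq:short}.

Since $O$ is pruned, $\frac\epsilon n\sum_{u\in O}g(\{u\})\le\epsilon g(O)$. Hence submodularity and (c) give
\[
g(O\cup T(z))\le g(T(z))+\epsilon g(O)+\sum_{u\in O}\Big(w_u\ind[z_u<z,\ u\notin\pi]+\frac{\mu\ell_u}z\ind[z_u\ge z]\Big).
\]
By (d) and Lemma~\ref{lem:random}, the left side has expectation at least $yg(O)$. By (d), the condition $u\notin\pi$ contributes a factor $y$ in expectation. This gives~\eqref{eq:long}.
\end{proof}

In~\eqref{eq:long}, a rejected element of $O$ causes a loss $w_u$, which can be far larger than its cost. We use~\eqref{eq:short} for $z\le y$ and~\eqref{eq:long} for $z>y$. With this switching point, the first bound cancels that loss up to a multiple of the cost.

\begin{lemma}\label{lem:main}
$\Ebb[\val_\lambda(\pi)]\ge p(y-\epsilon)g(O)-\mu\ell(O)\ln\frac1y$.
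\end{lemma}
\begin{proof}
Lemmas~\ref{lem:average} and~\ref{lem:two} give $\Ebb[\val_\lambda(\pi)]\ge p(y-\epsilon)g(O)-\sum_{u\in O}\Ebb[C_u]$, where
\[
C_u:=\int_y^1\Big(yw_u\ind[z_u<z]+\frac{\mu\ell_u}z\ind[z_u\ge z]\Big)dz-pw_u(y-z_u)_+.
\]
We show that $C_u\le\mu\ell_u\ln\frac1y$ in every outcome. By (b), $w_uz_u\le\mu\ell_u$ whenever $z_u$ is finite. There are three cases.
\begin{enumerate}
\item[(i)] If $z_u\ge1$, then $C_u=\mu\ell_u\ln\frac1y$.
\item[(ii)] If $z_u\le y$, then $C_u=pyw_u-pw_u(y-z_u)=pw_uz_u\le p\mu\ell_u\le\mu\ell_u\ln\frac1y$.
\item[(iii)] If $y<z_u<1$, then $yw_u\le z_uw_u\le\mu\ell_u$, and so
\[
C_u=yw_u(1-z_u)+\mu\ell_u\ln\frac{z_u}y\le\mu\ell_u\Big(1-z_u+\ln z_u+\ln\frac1y\Big)\le\mu\ell_u\ln\frac1y.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Twin Density Ranking}
Some randomness is necessary. Let $\Omega=\{1,2\}$, $\ell_1=0$, $\ell_2=1$, $g(\varnothing)=0$, $g(\{1\})=g(\Omega)=1$ and $g(\{2\})=V>1$. A ranking with positive value at $\lambda=V$ must begin with element $1$, and then its value at $\lambda=0$ is $1$. So a deterministic ranking has $\alpha\le1/V$, whatever $\beta$ is.

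Algorithm~\ref{alg:twin}, a density version of the algorithm of \citet{han2020}, needs only one random bit. We state it for a general matroid $(\Omega,\Ical)$, because Section~\ref{sec:matroid} uses it again.

\begin{algorithm}[htbp]
\caption{\textsc{Twin Density Ranking}}\label{alg:twin}
\KwIn{functions $g$ and $\ell$, matroid $(\Omega,\Ical)$}
\KwOut{ranking $\pi$}
Let $A_1$ and $A_2$ be empty sequences\;
\While{some pair $(u,i)$ has $u\notin A_1\cup A_2$, $A_i+u\in\Ical$ and $g(u|A_i)>0$}{
Choose such a pair minimizing $\ell_u/g(u|A_i)$, breaking ties by larger $g(u|A_i)$\;
Set $w_u\leftarrow g(u|A_i)$ and $r_u\leftarrow\ell_u/w_u$, and append $u$ to $A_i$\;}
\Return $A_1$ or $A_2$, each with probability $1/2$\;
\end{algorithm}

\begin{lemma}\label{lem:twin}
Let $\Ical=2^\Omega$, and set $r_u=\infty$ and $w_u=0$ for $u\notin A_1\cup A_2$. Then Algorithm~\ref{alg:twin} satisfies (a)--(d) with $p=1/2$ and $\epsilon=0$.
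\end{lemma}
\begin{proof}
A pair that is available in some iteration was available in all earlier ones, with at least the same gain. So the labels $r_u$ are assigned in non-decreasing order, and (a) follows. Property (b) holds by definition, and (d) holds because the labels are deterministic.

For (c), consider the first moment at which no available pair has ratio below $t$. If $u\notin S(t)$ and $r_u<t$, then $u$ was placed earlier in the other sequence. By the selection rule, its gain for the returned sequence was at most $w_u$ at that time, and it has not grown since. If $r_u\ge t$, then $u$ is still unplaced, so $g(u|S(t))\le\ell_u/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume that $\beta\le\ln2$. Run Algorithm~\ref{alg:sample} with $p=1-e^{-\beta}$. Since $\val_\lambda(\pi)\ge0$, we may divide the right side of Lemma~\ref{lem:main} by $1+\epsilon$. The coefficient of $\lambda\ell(O)$ becomes $\beta$, and the coefficient of $g(O)$ becomes
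\[
\frac{p(y-\epsilon)}{1+\epsilon}=py-\frac{\epsilon p(2-p)}{1+\epsilon}\ge\alpha^*(\beta)-\epsilon.
\]
The case $\lambda=0$ follows by letting $\lambda\to0$.

Every iteration makes $O(1)$ queries, and it either removes an element from $W$ or updates some $b_u$. If $\epsilon=0$, then each $b_u$ is updated at most once between two changes of $\pi$, so there are $O(n^2)$ iterations. If $\epsilon>0$, then each update divides $b_u$ by more than $1+\epsilon$ and leaves it above $\frac\epsilon ng(u|\varnothing)$, so there are $O(\frac n\epsilon\ln\frac n\epsilon)$ iterations.

The last claim follows from Lemmas~\ref{lem:twin} and~\ref{lem:main}.
\end{proof}

\section{Hardness of the Unconstrained Problem}\label{sec:hard}
This section proves Theorem~\ref{thm:hard}. The instance has many scales, and each scale dominates the objective at its own weight. A scale offers two sources of value. The first is cheap, but using it damages the later scales. The second does no damage, but its good elements are hidden among decoys.

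Fix $\gamma,c\in(0,1]$ and $\delta\in(0,1/2)$, to be chosen at the end. We will bound the value of a ranking by the maximum $\Psi^*$ of
\[
\Psi(x,t):=(1-x)\big[\gamma x+(1-\gamma)(1-e^{-t})\big]-ct,\qquad x\in[0,1],\ t\ge0.
\]

\subsection{Two Technical Lemmas}
Let $D:=\lceil\delta^{-2}\rceil$ and $m:=2^D$. Choose a depth $d\in\{0,\dots,D-1\}$ uniformly at random. Split $\{0,\dots,m-1\}$ into $2^d$ intervals of equal length, and choose one of them uniformly. Let $L$ and $R$ be its left and right halves, and let $J$ be a uniform index in $R$. For a vector $\xi$, let $\bar\xi_L$ and $\bar\xi_R$ be its averages over $L$ and $R$.

The first lemma is the averaging argument of \citet{drucker2013} and \citet{qiao2019}.

\begin{lemma}\label{lem:dyadic}
For every $\xi\in[0,1]^m$, we have $\Ebb|\bar\xi_R-\bar\xi_L|\le\delta$.
\end{lemma}
\begin{proof}
Let $s_d$ be the mean, over the intervals of depth $d$, of the squared average of $\xi$ on the interval. The identity $\frac{a^2+b^2}2-(\frac{a+b}2)^2=\frac{(a-b)^2}4$ gives $s_{d+1}-s_d=\frac14\Ebb[(\bar\xi_R-\bar\xi_L)^2\mid d]$. Moreover, $s_D-s_0$ is the variance of a random variable in $[0,1]$, so it is at most $1/4$. Hence $\Ebb[(\bar\xi_R-\bar\xi_L)^2]\le1/D\le\delta^2$.
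\end{proof}

The second lemma hides a good set. Let $Q:=\lceil\frac2\delta(1+\ln\frac1\delta)\rceil$, let $Y$ be a set of size $Qk$, and let $H\subseteq Y$ have size $k$. Put $\kappa(s):=e^{-s}$ on $[0,\delta]$ and $\kappa(s):=e^{-\delta}(1+\delta-s)$ on $[\delta,1]$. For $A\subseteq Y$, define
\[
\varphi^0(A):=\min\big\{1-\delta,\ 1-e^{-|A|/k}\big\},\qquad
\varphi^H(A):=\min\Big\{1-\delta,\ 1-e^{-|A\setminus H|/k}\,\kappa\Big(\frac{|A\cap H|}k\Big)\Big\}.
\]

\begin{lemma}\label{lem:hidden}
Both functions are monotone and submodular, and their values at $A$ lie in $[0,\min\{1,|A|/k\}]$. Moreover, $\varphi^H(H)=1-\delta$. If $A$ is fixed and $H$ is uniformly random, then $\Pr[\varphi^H(A)\ne\varphi^0(A)]\le e^{-\delta^2k/2}$.
\end{lemma}
\begin{proof}
The functions $e^{-s}$ and $\kappa(s)$ are positive, decreasing and convex, with value $1$ and slope $-1$ at $0$. So the untruncated functions vanish at $\varnothing$, and their marginal gains lie in $[0,1/k]$ and are non-increasing. Truncating a monotone submodular function at a positive constant preserves these properties. Also, $\kappa(1)\le\delta$ gives $\varphi^H(H)=1-\delta$.

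If $|A|\ge k(1+\ln\frac1\delta)$, then $e^{-|A\setminus H|/k}\le\delta$, and both values equal $1-\delta$. Otherwise $\Ebb|A\cap H|=|A|/Q\le\delta k/2$. The two values agree unless $|A\cap H|>\delta k$. By Hoeffding's inequality for sampling without replacement \citep{hoeffding1963}, this event has probability at most $e^{-2k(\delta/2)^2}$.
\end{proof}

\subsection{Construction}
Fix an integer $K\ge\max\{1/c,\,1+1/\delta\}$, and let $N$ be a positive integer. The ground set is the disjoint union of sets $X_i$ and $Y_i$ for $0\le i<m$, where
\[
|X_i|=NK^{3i},\qquad k_i:=NK^{3i+1},\qquad|Y_i|=Qk_i.
\]
Thus $n$ is a constant multiple of $N$. Let $H=(H_0,\dots,H_{m-1})$, where $H_i\subseteq Y_i$ has size $k_i$. For $S\subseteq\Omega$, define
\[
x_i(S):=\frac{|S\cap X_i|}{|X_i|},\qquad h_0(S):=0,\qquad h_i(S):=\Ebb\Big[\frac1{|L|}\sum_{j\in L}x_j(S)\ \Big|\ J=i\Big]\quad(i\ge1).
\]
Each $h_i$ is modular and non-decreasing, takes values in $[0,1]$, and depends only on the blocks $X_j$ with $j<i$. The objective is
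\begin{equation}\label{eq:instance}
g^H(S):=\sum_{i=0}^{m-1}K^i\big(1-h_i(S)\big)\,a_i(S),\qquad a_i(S):=\gamma x_i(S)+(1-\gamma)\varphi^{H_i}(S\cap Y_i).
\end{equation}
The reference function $g^0$ is defined in the same way, with $\varphi^0$ (for $k=k_i$) in place of $\varphi^{H_i}$.

Both functions are non-negative and submodular. Indeed, in the $i$-th term, an element $u\in X_i\cup Y_i$ has gain $K^i(1-h_i(S))a_i(u|S)$, and any other element has gain $-K^ih_i(\{u\})a_i(S)$. Both expressions are non-increasing in $S$.

We test the ranking at the decreasing weights $\lambda_i:=cK^i/k_i$. The set $O_i:=X_i\cup H_i$ has $h_i(O_i)=0$, and hence
\begin{equation}\label{eq:opt}
g^H(O_i)\ge(1-\delta)K^i,\qquad\lambda_i|O_i|=c(1+1/K)K^i\le(c+\delta)K^i.
\end{equation}

\subsection{Value of a Ranking}
First, we show that only scale $i$ matters at weight $\lambda_i$.

\begin{lemma}\label{lem:scale}
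For $g\in\{g^0,g^H\}$, with the corresponding functions $a_i$, and for every $S\subseteq\Omega$,
\[
K^{-i}\big(g(S)-\lambda_i|S|\big)\le\delta+\big(1-h_i(S)\big)a_i(S)-c\,\frac{|S\cap Y_i|}{k_i}\le2.
\]
\end{lemma}
\begin{proof}
The terms $j<i$ of~\eqref{eq:instance} add up to at most $K^i/(K-1)\le\delta K^i$. By Lemma~\ref{lem:hidden}, the $j$-th term is at most $K^j|S\cap(X_j\cup Y_j)|/|X_j|$. For $j>i$, we have $K^j/|X_j|\le K^{-2i-2}/N\le\lambda_i$, because $cK\ge1$. So each such term is canceled by the cost of $S\cap(X_j\cup Y_j)$. Of the remaining costs, we keep only that of $S\cap Y_i$.
\end{proof}

The next lemma is the only step that uses nestedness.

\begin{lemma}\label{lem:ranking}
For the function $g^0$, every ranking $\pi$ satisfies $\Ebb_J[K^{-J}\val_{\lambda_J}(\pi)]\le\Psi^*+2\delta$.
\end{lemma}
\begin{proof}
Let $P_i$ be the shortest best prefix at weight $\lambda_i$. Put $\xi_i:=x_i(P_i)$ and $t_i:=|P_i\cap Y_i|/k_i$. By Lemma~\ref{lem:nested}, $P_j\subseteq P_i$ for $j<i$, and so $h_i(P_i)\ge\Ebb[\bar\xi_L\mid J=i]$. Lemma~\ref{lem:scale} now gives
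\begin{align*}
\Ebb[K^{-J}\val_{\lambda_J}(\pi)]
&\le\delta+\Ebb\Big[(1-\bar\xi_L)\big(\gamma\xi_J+(1-\gamma)(1-e^{-t_J})\big)-ct_J\Big]\\
&=\delta+\Ebb[\Psi(\bar\xi_L,t_J)]+\gamma\,\Ebb[(1-\bar\xi_L)(\xi_J-\bar\xi_L)]\\
&\le\delta+\Psi^*+\gamma\,\Ebb[(1-\bar\xi_L)(\bar\xi_R-\bar\xi_L)],
\end{align*}
where the last step uses that $J$ is uniform in $R$ given $(L,R)$. The final term is at most $\delta$ by Lemma~\ref{lem:dyadic}.
\end{proof}

It remains to choose $\gamma$ and $c$. The function $\Psi$ need not be concave, and this is where the restriction $\beta\ge1/3$ enters.

\begin{lemma}\label{lem:psi}
Let $\beta\in[1/3,\ln2)$, $\gamma=e^\beta-1$ and $c=(1-\gamma)e^{-2\beta}$. Then $\gamma,c\in(0,1)$ and $\Psi^*=\alpha^*(\beta)-c\beta$.
\end{lemma}
\begin{proof}
Put $y_0:=e^{-\beta}$. Then $\gamma=(1-y_0)/y_0\in[1/3,1)$ and $c=(2y_0-1)y_0\in(0,1)$. Let $f(y):=\max_{t\ge0}\Psi(1-y,t)$. If $y\le y_0^2$, then the best $t$ is $0$, so $f(y)=\gamma y(1-y)\le\gamma/4$. If $y\ge y_0^2$, then the best $t$ is $\ln(y/y_0^2)$, so
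\[
f(y)=\gamma y(1-y)+(1-\gamma)(y-y_0^2)-c\ln\frac y{y_0^2},\qquad yf'(y)=-2\gamma y^2+y-c.
\]
The roots of this quadratic are $y_0$ and $\frac{1-\gamma}{2\gamma}y_0\le y_0$. Hence the maximum of $f$ on $[y_0^2,1]$ is attained at $y_0^2$ or at $y_0$. We have $f(y_0)=y_0(1-y_0)-c\beta$, so it suffices to show that $f(y_0)\ge\gamma/4$. Substituting $\gamma$ and $c$, and expanding the exponentials to third order, we get
\[
f(y_0)-\frac\gamma4=\frac c4\big(e^{2\beta}+e^\beta-2-4\beta\big)\ge\frac{c\beta}4\Big(\frac52\beta+\frac32\beta^2-1\Big)\ge0,
\]
where the last inequality uses $\beta\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It suffices to consider coefficients $\alpha\in[0,1]$.

For (i), take $\gamma=1$ and $c=\delta$. Then $g^H=g^0$ and $\Psi^*=1/4$. By~\eqref{eq:opt} and Lemma~\ref{lem:ranking}, an $(\alpha,\beta)$-ranking satisfies $\alpha(1-\delta)-2\beta\delta\le1/4+2\delta$. For small $\delta$, this gives $\alpha<1/4+\epsilon$.

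For (ii), take $\gamma$ and $c$ from Lemma~\ref{lem:psi}, and choose the sets $H_i$ uniformly at random. Consider an algorithm that makes at most $q$ queries and returns an $(\alpha,\beta)$-ranking on every instance. Fix its random bits and run it on $g^0$. Its queries and the prefixes of its output form at most $q+n+1$ sets, which do not depend on $H$. By Lemma~\ref{lem:hidden} and a union bound, $g^H$ agrees with $g^0$ on all of them, except with probability at most
\[
\eta:=m(q+n+1)e^{-\delta^2N/2}.
\]
When they agree, the run on $g^H$ returns the same ranking with the same values, so Lemma~\ref{lem:ranking} applies. Otherwise we use the bound $2$ from Lemma~\ref{lem:scale}. Averaging over $H$, $J$ and the random bits, and using~\eqref{eq:opt}, we obtain
\[
\alpha(1-\delta)-\beta(c+\delta)\le\Psi^*+2\delta+2\eta.
\]
By Lemma~\ref{lem:psi}, this gives $\alpha\le\alpha^*(\beta)+4\delta+2\eta$. Take $\delta=\min\{\epsilon,1\}/8$. If $\alpha\ge\alpha^*(\beta)+\epsilon$, then $\eta\ge\epsilon/4$. As $N\to\infty$, this forces $q=e^{\Omega(N)}=e^{\Omega(n)}$.
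\end{proof}

Part (i) also has a consequence without a regularizer. Suppose that, for every $k$, the best prefix of length at most $k$ of a random ordering has expected value at least $\alpha\max_{|O|\le k}g(O)$. This ordering is an $(\alpha,1)$-ranking for $\ell(A)=|A|$, so $\alpha\le1/4$ in the worst case. Hence the ratio $1/4$ of \citet{fhk2017} is optimal among orderings that do not depend on $k$.

\section{Matroid Constraint}\label{sec:matroid}
This section proves Theorem~\ref{thm:matroid}. Now $\Fcal=\Ical$ is the family of independent sets of a matroid. An independent set $B$ \emph{spans} $u$ if $u\in B$ or $B+u\notin\Ical$. By the exchange axiom, $B$ spans at most $|B|$ elements of any independent set.

\subsection{Equal Costs}
\begin{lemma}\label{lem:equal}
If $\ell(A)=|A|$, then Algorithm~\ref{alg:twin} returns a $(1/4,1)$-ranking.
\end{lemma}
\begin{proof}
We apply the charging of \citet{han2020} to the part of each gain that exceeds $\tau:=2\lambda$. Fix $O\in\Ical$. The gains $w_u$ are non-increasing over time, so $B_i:=\{u\in A_i:w_u>\tau\}$ is a prefix of $A_i$. For $\theta>\tau$, let $B_i^\theta:=\{u\in A_i:w_u\ge\theta\}$.

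At the moment when the two sequences equal $B_1^\theta$ and $B_2^\theta$, no available pair has gain at least $\theta$. Thus each $u\in O\setminus B_1$ with $g(u|B_1)\ge\theta$ either lies in $B_2^\theta$ or is spanned by $B_1^\theta$. Since $B_1^\theta$ also spans $B_1^\theta\cap O$, there are at most $|B_2^\theta\cap O|+|B_1^\theta\setminus O|$ such elements. Integrating over $\theta>\tau$ gives
\[
\sum_{u\in O\setminus B_1}\big(g(u|B_1)-\tau\big)_+\le\sum_{u\in(B_2\cap O)\cup(B_1\setminus O)}(w_u-\tau).
\]
The same holds with the indices exchanged. Since $B_1$ and $B_2$ are disjoint, it follows that
\begin{align*}
g(O)&\le g(O\cup B_1)+g(O\cup B_2)\\
&\le g(B_1)+g(B_2)+2\tau|O|+\sum_{u\in B_1\cup B_2}(w_u-\tau)\\
&\le2\sum_{i=1}^2\big(g(B_i)-\lambda|B_i|\big)+4\lambda|O|\ \le\ 4\,\Ebb[\val_\lambda(\pi)]+4\lambda|O|.\qedhere
\end{align*}
\end{proof}

\subsection{Arbitrary Costs}
Suppose that all costs lie in $[1,\rho]$. Let $m\ge10$ be the least integer with $(m/\lceil\ln m\rceil)^m\ge\rho$, and put $d:=\lceil\ln m\rceil$ and $K:=m/d$. Partition $\Omega$ into classes $\Omega_1,\dots,\Omega_m$ such that $K^{j-1}\le\ell_u\le K^j$ for $u\in\Omega_j$. Set $\hat\ell_u:=K^j$ on $\Omega_j$, so that $\ell\le\hat\ell\le K\ell$.

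Algorithm~\ref{alg:class} gives each class a $1/m$ share of the matroid. It rounds only once, and the same rounding serves all weights.

\begin{algorithm}[htbp]
\caption{\textsc{Rounded Density Ranking}}\label{alg:class}
\KwIn{functions $g$ and $\ell$, matroid $(\Omega,\Ical)$}
\KwOut{ranking $\pi$}
$A_1,\dots,A_d\leftarrow\varnothing$, $U\leftarrow$ the empty sequence\;
\While{some triple $(u,i,j)$ has $u\in\Omega_j\setminus U$, $(U\cap\Omega_j)+u\in\Ical$ and $g(u|A_i)>0$}{
Choose such a triple maximizing the density $g(u|A_i)/\hat\ell_u$\;
Set $w_u\leftarrow g(u|A_i)$ and $A_i\leftarrow A_i+u$, and append $u$ to $U$\;}
Round $\frac1m\sum_{j=1}^m\ind_{U\cap\Omega_j}$ to an independent set $Z\subseteq U$ by Lemma~\ref{lem:round}\;
\Return the elements of $Z$ in the order of $U$\;
\end{algorithm}

Only one set $A_i$ changes in each iteration, so $O(n^2)$ queries suffice. Fix $\lambda\ge0$ and $O\in\Ical$, and put
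\[
\tau:=d\lambda,\qquad B_i:=\{u\in A_i:w_u>\tau\hat\ell_u\},\qquad B:=\bigcup_{i=1}^dB_i,\qquad V:=\sum_{i=1}^dg(B_i).
\]
The chosen densities are non-increasing over time. So $B$ is a prefix of $U$, and $\sum_{u\in B}w_u\le V$.

\begin{lemma}\label{lem:V}
$V\ge\frac{d-1}{d+1}g(O)-m\lambda\ell(O)$.
\end{lemma}
\begin{proof}
Fix $i$, $j$ and $\theta>\tau$, and let $B^\theta:=\{u\in U:w_u\ge\theta\hat\ell_u\}$. At the moment when $U=B^\theta$, no available triple has density at least $\theta$. Hence each $u\in(O\cap\Omega_j)\setminus B_i$ with $g(u|B_i)\ge\theta K^j$ is spanned by $B^\theta\cap\Omega_j$, and there are at most $|B^\theta\cap\Omega_j|$ such elements. We multiply by $K^j$, integrate over $\theta>\tau$ and sum over $j$ to get
\[
\sum_{u\in O\setminus B_i}\big(g(u|B_i)-\tau\hat\ell_u\big)_+\le\sum_{u\in B}w_u\le V.
\]
Since $\tau\hat\ell(O)\le m\lambda\ell(O)$, it follows that $g(O\cup B_i)\le g(B_i)+V+m\lambda\ell(O)$. The sets $B_i$ are disjoint. So averaging over $i$ and applying Lemma~\ref{lem:random} gives $(1-\frac1d)g(O)\le(1+\frac1d)V+m\lambda\ell(O)$.
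\end{proof}

\begin{lemma}\label{lem:class}
Algorithm~\ref{alg:class} returns an $(\alpha,1)$-ranking with $\alpha=\frac1m\big(1-\frac dm-\frac1d\big)\frac{d-1}{d+1}$.
\end{lemma}
\begin{proof}
The set $Z\cap B$ is a prefix of the output. Lemma~\ref{lem:round}, applied to $A\mapsto g(A\cap B)$, gives
\[
\Ebb[\val_\lambda(\pi)]\ge G(\ind_B/m)-\lambda\ell(B)/m.
\]
The function $G(\sum_it_i\ind_{B_i})$ is concave in each $t_i$. So its expected value does not increase when the numbers $t_i=1/m$ are replaced, one at a time, by independent Bernoulli variables of mean $1/m$. Keeping only the outcomes in which exactly one $t_i$ equals $1$, we get
\[
G(\ind_B/m)\ge\frac1m\Big(1-\frac1m\Big)^{d-1}V\ge\frac1m\Big(1-\frac dm\Big)V.
\]
Moreover, $\lambda\ell(B)\le\frac1d\sum_{u\in B}w_u\le V/d$. Therefore $\Ebb[\val_\lambda(\pi)]\ge\frac1m(1-\frac dm-\frac1d)V$. The factor in parentheses lies in $[0,1]$, so Lemma~\ref{lem:V} completes the proof.
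\end{proof}

\subsection{Cardinality Constraint}
The matching upper bound needs only a modular function and the constraint $|A|\le1$.

\begin{lemma}\label{lem:card}
Let $a,b>1$ and let $m$ be a positive integer. There is an instance with the constraint $|A|\le1$ and costs in $[1,(ab)^m]$ on which every $(\alpha,1)$-ranking has $\alpha\le\frac a{(a-1)m}+\frac1b$.
\end{lemma}
\begin{proof}
Let $\Omega=\{1,\dots,m\}$, $g(A)=\sum_{j\in A}a^j$ and $\ell_j=(ab)^j$. Let $x_j$ be the probability that the ranking consists of element $j$, so that $\sum_jx_j\le1$. At weight $b^{-i-1}$, no element $j>i$ has positive regularized value. Comparing with $O=\{i\}$ gives $\alpha-\frac1b\le\sum_{j\le i}x_ja^{j-i}$. Summing over $i$ yields $m(\alpha-\frac1b)\le\frac a{a-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Lemma~\ref{lem:equal} gives $\alpha_1\ge1/4$. Theorem~\ref{thm:hard}(i), with the constraint $|A|\le n$, gives $\alpha_1\le1/4$.

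As $\rho\to\infty$, the parameter of Algorithm~\ref{alg:class} satisfies $m=(1+o(1))\ln\rho/\ln\ln\rho$, and Lemma~\ref{lem:class} gives $\alpha_\rho\ge(1-o(1))/m$. For the upper bound, let $m$ instead be the largest integer with $(m\ln^2m)^m\le\rho$, which has the same asymptotics. Lemma~\ref{lem:card} with $a=\ln m$ and $b=m\ln m$ gives $\alpha_\rho\le(1+o(1))/m$.
\end{proof}

\section{Paths with Re-entries}\label{sec:reentry}
We now drop nestedness. The idea is to keep one solution for each level of $g$, and to retire an element once the level is far above the one at which it was first used.

\begin{proof}[Proof of Theorem~\ref{thm:reentry}]
Put $\theta:=1/(1-\epsilon)$ and $s:=1+\lceil\frac2\epsilon\ln\frac1\epsilon\rceil$, so that $\theta^{1-s}\le\epsilon^2$. For each $\lambda\in\Lambda$, run the given algorithm at weight $\theta^2\lambda$, and prune its output to a set $T_\lambda$. We say that $T_\lambda$ has \emph{level} $j\in\mathbb Z$ if $\theta^j\le g(T_\lambda)<\theta^{j+1}$. For each level $j$ that occurs, let $C_j$ be a set of that level with the least cost, and define
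\[
C_j':=C_j\setminus\bigcup_{i\le j-s}C_i.
\]
Here and below, $i$ ranges over the levels that occur. Let $S_\lambda$ maximize $g-\lambda\ell$ among $\varnothing$ and the sets $C_j'$, with ties broken by a fixed order.

First, we count entries. Each candidate is selected on an interval of weights, because it beats each other candidate on an interval. If $i$ is the least level with $u\in C_i$, then $u\in C_j'$ only for $i\le j<i+s$. Hence $u$ enters at most $s$ times.

Next, we bound the value. The sets $C_i$ are pruned, so
\[
g(C_j)-g(C_j')\le\sum_{i\le j-s}g(C_j\cap C_i)\le\sum_{i\le j-s}\theta^{i+1}\le\frac{\theta^{j-s+1}}\epsilon\le\epsilon\theta^j.
\]
If $T_\lambda$ has level $j$, then $g(C_j')\ge(1-\epsilon)\theta^j\ge\theta^{-2}g(T_\lambda)$ and $\ell(C_j')\le\ell(T_\lambda)$. If $g(T_\lambda)=0$, then $\varnothing$ satisfies the same two comparisons with $T_\lambda$. In both cases,
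\[
g(S_\lambda)-\lambda\ell(S_\lambda)\ge\theta^{-2}\big(g(T_\lambda)-\theta^2\lambda\ell(T_\lambda)\big).
\]
The expectation of the right side is at least $\theta^{-2}\alpha g(O)-\lambda\ell(O)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined what a nested regularization path can guarantee in three cases: with no constraint for every $\beta\ge1/3$, under a matroid constraint with equal costs, and asymptotically under a matroid constraint with widely spread costs.

Two questions remain open. For $\beta<1/3$, the best efficiently attainable coefficient lies between $e^{-\beta}(1-e^{-\beta})$ and the bound $1-e^{-\beta}$ of \citet{bodek2022}, and we do not know its value. We also do not know whether an unconstrained path can keep the guarantee $(e^{-1},1)$ of \citet{lu2021} when each element may enter only once and leave only once.

\end{document}
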